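# Distributed Population Dynamics Can Approximate Arbitrary Dynamics in Strongly Stable Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a well-mixed population, the Smith and replicator dynamics converge from every interior state in every strongly stable game. Whether such a guarantee survives when agents can only switch strategies along the edges of a graph was left open by the theory of discrete-time distributed population dynamics. We show that it does not, for a class of direct and imitative pairwise comparison protocols that contains both examples. On every connected graph that is not complete multipartite, we construct a strongly stable game, with local payoffs and an interior equilibrium, in which an open set of trajectories oscillates forever. Moreover, suppose that some node has $2d+1$ non-neighbors inducing a connected subgraph, with $d\ge1$. Then every continuous map of a $d$-dimensional cube into its interior is approximated, to any prescribed accuracy, by the return dynamics of a suitable strongly stable game. The payoffs in this second result need not be local, but they are local on a complete graph with one pendant node. Both results hold in continuous time and for all sufficiently small step sizes.

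**Keywords—** Distributed population dynamics; Stable games; Networked evolutionary game theory; Discrete-time systems; Chaos.

## 1 Introduction

Population dynamics describe how a large group of agents redistributes itself among finitely many strategies [14]. Their distributed version restricts switching to the edges of a graph [2]. It is used for resource allocation because the total mass and the sign constraints are respected throughout the transient [13]. Martinez-Piazuelo, Diaz-Garcia, Quijano and Giraldo [11] formulated these dynamics in discrete time, gave step sizes that keep the simplex invariant, and analyzed concave potential games. The first problem that they list for future work is the extension to stable games.

Stable games, also called contractive or monotone, are the natural next class. They contain the concave potential games, and they also allow asymmetric interactions. In a well-mixed population their equilibria attract the Smith dynamics [16, 7], and strict stability suffices for the replicator dynamics started in the interior [7]. These facts have been developed into a passivity theory [6] and a theory of Hessian game dynamics [12]. Distributed dynamics retain several properties of their well-mixed counterparts [2], so one might expect a similar theorem on connected graphs, at least for interior equilibria.

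Some failures of convergence are known. On a graph, the state may stall at a boundary equilibrium that is only local [11]; see also [10]. In stable games, cycling occurs for excess payoff protocols that lack integrability [7], and pairwise comparison protocols that are not impartial need not converge (see [14, Exercise 7.2.10], as recalled in [8]). Attracting cycles have also been constructed for best response dynamics in strongly monotone games with three players [5]. Much stronger statements, in which arbitrary dynamics are reproduced, are known for competing species [15] and for the replicator dynamics in general matrix games [1]. The games in [1] are not required to be stable, and the well-mixed convergence theorems exclude such behavior when they are strongly stable.

This paper shows that the graph is enough to bring that behavior back. It has three main contributions, all for the protocols in Standing Assumption 2 below.

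First, we identify a mechanism. A nearly empty strategy that relays mass between two parts of the graph acts as a valve. A strongly stable game can open and close this valve according to an essentially arbitrary feedback law.

Second, we prove that one valve suffices to approximate any continuous map of a cube into its interior. The admissible dimension is about half the size of the largest connected set of non-neighbors of a node. On bounded-degree graphs it grows linearly with the number of strategies.

Third, we answer the question of [11] in the negative on every connected graph that is not complete multipartite. The counterexamples have local payoffs and an interior equilibrium, as the framework of [11] allows. With five strategies we already obtain chaotic itineraries.

Section 2 introduces the model. Section 3 constructs the games and states the results. Section 4 applies them to specific networks, and Section 5 concludes. The proofs are in the appendices.

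## 2 Distributed Population Dynamics and Stable Games

Let $\mathcal V=\{1,\dots,n\}$ be the set of strategies. We normalize the population mass to one, so the state belongs to
$$\Delta=\Big\{\mathbf x\in\mathbb R^n_{\ge0}:\ \sum_{i\in\mathcal V}x_i=1\Big\}.$$
Interiors of subsets of $\Delta$ are taken relative to its affine hull. A game is a smooth map $\mathbf f:\Delta\to\mathbb R^n$. The interaction graph $\mathcal G$ has weights $w_{ij}$, which are positive on its edges and zero elsewhere. We write $\mathcal N_i$ for the set formed by $i$ and its neighbors, $|\cdot|$ for the Euclidean norm, and $[z]_+=\max(z,0)$.

*Standing Assumption 1:* The graph $\mathcal G$ is connected, and $w_{ij}=w_{ji}$ for all $i,j\in\mathcal V$.

Following [11], agents use a generalized pairwise comparison protocol
$$\rho_{ij}=\phi(x_i,x_j,f_i,f_j)\,[f_j-f_i]_+ . \tag{1}$$
The continuous-time and discrete-time dynamics are
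$$\dot x_i=X_i(\mathbf x):=\sum_{j\in\mathcal V}w_{ij}\,(x_j\rho_{ji}-x_i\rho_{ij}), \tag{2}$$
$$\mathbf x[k+1]=\mathbf x[k]+\epsilon\,\mathbf X(\mathbf x[k]). \tag{3}$$

*Standing Assumption 2:* We have $\phi(x_i,x_j,f_i,f_j)=x_j^{\beta}\,\psi(x_i,x_j,f_i,f_j)$, where $\beta\in\{0,1\}$ and $\psi$ is positive and continuously differentiable on $[0,1]^2\times\mathbb R^2$.

Protocols with $\beta=0$ are direct, and those with $\beta=1$ are imitative. The choice $\psi\equiv1$ gives the distributed Smith and replicator dynamics, respectively.

We treat (2) and (3) together. For $\epsilon>0$, an *$\epsilon$-trajectory* is the piecewise linear curve with $\mathbf x(k\epsilon)=\mathbf x[k]$. A *$0$-trajectory* is a solution of (2).

*Definition 1:* A game is *strongly stable* if there is $\mu>0$ such that
$$(\mathbf f(\mathbf x)-\mathbf f(\mathbf x'))^\top(\mathbf x-\mathbf x')\le-\mu\,|\mathbf x-\mathbf x'|^2,\qquad\forall\,\mathbf x,\mathbf x'\in\Delta .$$
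It is *local* if each $f_i$ depends only on the masses $x_j$ with $j\in\mathcal N_i$.

A strongly stable game has exactly one Nash equilibrium. Locality is Standing Assumption 1 of [11]. It matters when the nodes compute their payoffs instead of measuring them, and we state explicitly when our games satisfy it.

*Definition 2:* A *relay configuration of size $r$* is a triple $(b,v,\mathcal A)$ with the following properties:

- $\mathcal A\subset\mathcal V\setminus\mathcal N_b$ has $r$ nodes and induces a connected subgraph.
- The node $v$ is adjacent to $b$ and to at least one node of $\mathcal A$.

The configuration is *tight* if $\mathcal A$ is a clique and $v$ is adjacent to all nodes of $\mathcal A$ except at most one. We denote by $\kappa(\mathcal G)$ the largest size of a relay configuration, or zero if there is none.

*Lemma 1:* The number $\kappa(\mathcal G)$ is the largest size of a connected set of non-neighbors of a node, and configurations of all sizes $1,\dots,\kappa(\mathcal G)$ exist. Moreover:

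- $\kappa(\mathcal G)\ge2$ if and only if $\mathcal G$ is not complete multipartite.
- $\kappa(\mathcal G)\ge\operatorname{diam}(\mathcal G)-1$.
- If all degrees are at most $\bar d$, then $\kappa(\mathcal G)\ge(n-\bar d-1)/\bar d^{\,2}$.

*Proof:* See Appendix A.1. ■

## 3 Analysis of the Dynamics in Strongly Stable Games

Fix a relay configuration $(b,v,\mathcal A)$ of size $r\ge2$. We call $\mathcal V^\circ=\mathcal A\cup\{v,b\}$ the *core*, and we let $\mathcal O=\mathcal V\setminus\mathcal V^\circ$.

Almost all the mass will stay in $\mathcal A\cup\{b\}$, where a skew-symmetric payoff matrix makes it rotate. Part of this rotation has to pass through $v$, at a speed proportional to the small mass $x_v$. Changing $x_v$ by a constant factor therefore has a large effect on the motion, but it contributes very little to the inequality in Definition 1.

### 3.1 Construction of the Game

The construction takes two inputs. One is a skew-symmetric matrix $\boldsymbol\Omega\in\mathbb R^{r\times r}$. The other is a smooth function $u:\mathbb R^r\to[1/2,3/2]$ that equals one outside a compact set. There are also four positive parameters, chosen in this order: $\gamma$ small, $K$ large, $\nu$ small and $\sigma$ small.

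Set $\xi=1/(r+1)$ and
$$\theta(z,z')=z\,(z')^\beta\,\psi(z,z',0,0).$$
Let $\mathbf L_{\mathcal A}$ be the Laplacian of the subgraph induced by $\mathcal A$, with weights $w_{ij}\theta(\xi,\xi)$. This subgraph is connected, so $\mathbf L_{\mathcal A}=\mathbf B\mathbf B^\top$ for some $\mathbf B\in\mathbb R^{r\times(r-1)}$ of full column rank with $\mathbf B^\top\mathbf 1=\mathbf 0$. Define $\mathbf y=(y_1,\hat{\mathbf y})\in\mathbb R\times\mathbb R^{r-1}$ and $Z\in\mathbb R$ by
$$\mathbf x_{\mathcal A}=\xi\mathbf 1+\frac{\nu^3y_1}{r}\mathbf 1+\nu\,\mathbf B\hat{\mathbf y},\qquad x_v=\nu^4Z. \tag{4}$$

Fix $i_0\in\mathcal A$. If exactly one node of $\mathcal A$ is not adjacent to $v$, take that node. Let $\tilde{\mathbf y}$ be computed as $\mathbf y$ is, but with $x_{i_0}$ replaced by $1-\sum_{i\in\mathcal V^\circ\setminus\{i_0\}}x_i$. Thus $\tilde{\mathbf y}=\mathbf y$ when $\mathcal O$ carries no mass.

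The resistance of the relay depends on the direction of the flow. To compensate for this, put $w_{\mathcal A}=\sum_{j\in\mathcal A}w_{jv}$ and
$$a_+=\frac{\beta}{\xi\,\psi(\xi,0,0,0)},\qquad a_-=\frac{1}{\xi^\beta\,\psi(0,\xi,0,0)},\qquad R_\pm=\frac{a_\pm}{w_{bv}}+\frac{a_\mp}{w_{\mathcal A}}>0 .$$
Choose a smooth monotone function $R$ that equals $R_+$ on $[\gamma,\infty)$ and $R_-$ on $(-\infty,-\gamma]$. Define
$$\zeta(\mathbf y)=u(\mathbf y)\,R\big((\boldsymbol\Omega\mathbf y)_1\big).$$
This function is globally Lipschitz, and we denote its Lipschitz constant by $\Lambda$.

With $(F_1,\hat{\mathbf F})=(\boldsymbol\Omega-\gamma\mathbf I)\mathbf y$, the payoffs are
$$
\begin{aligned}
\mathbf f_{\mathcal A}&=F_1\mathbf 1+\nu^2\,\mathbf B(\mathbf B^\top\mathbf B)^{-1}\hat{\mathbf F}, & f_b&=0,\\
f_v&=K\big(\zeta(\tilde{\mathbf y})-Z\big), & f_l&=2M(1-x_l/\sigma),\quad l\in\mathcal O .
\end{aligned}\tag{5}
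$$
Here $M$ is any number that strictly exceeds the absolute values of the core payoffs on $[0,1]^{\mathcal V^\circ}$. It does not depend on $\sigma$.

*Lemma 2:* Suppose that $K\Lambda^2\nu<\gamma$, that $\nu$ is small, and that $\sigma$ is small enough given the other parameters. Then the game (5) is strongly stable. Its equilibrium belongs to $\operatorname{int}(\Delta)$ and has $\mathbf y=\mathbf 0$. If the configuration is tight, then the game is local.

*Proof:* See Appendix A.2. ■

### 3.2 Reduced Dynamics

The *core dynamics* are the dynamics (2) on the subgraph induced by $\mathcal V^\circ$, with all the mass on that subgraph, payoffs (5), and $\psi$ replaced by $\psi(\cdot,\cdot,0,0)$. The pair $(\mathbf y,Z)$ gives affine coordinates on the core simplex. Primes denote derivatives with respect to the slow time $\tau=\nu t$.

We compare the core dynamics with
$$\mathbf y'=\mathbf W(\mathbf y):=\boldsymbol\Omega\mathbf y+\big(u(\mathbf y)-1\big)(\boldsymbol\Omega\mathbf y)_1\,\mathbf e_1 . \tag{6}$$
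This is a linear rotation in which the speed of the first coordinate is multiplied by the gain $u$.

*Lemma 3:* For every $\delta_1>0$ one can choose $\gamma$ and $K$ so that the following holds for all sufficiently small $\nu$. There is a compact subset $\mathcal R$ of the interior of the core simplex such that:

- A solution of the core dynamics that starts in $\mathcal R$ lies in $\operatorname{int}(\mathcal R)$ at all positive times, for as long as $|\mathbf y|<2$. During that time, $|\mathbf y'-\mathbf W(\mathbf y)|\le\delta_1$.
- There is a continuous function $Z_0$ such that $(\mathbf y,Z_0(\mathbf y))\in\operatorname{int}(\mathcal R)$ whenever $|\mathbf y|<2$.

*Proof:* See Appendix A.3. ■

Lemma 3 places no bound on how rapidly $u$ varies. The next lemma uses this freedom. The rotation serves as a clock, and short pulses of $u$ overwrite the remaining coordinates one at a time. The alternation between two registers follows Branicky's simulation of maps by differential equations [4]. In our setting every operation must go through the single gain $u$.

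From now on, $Q=[-1,1]^d$. For $d=0$, both $Q$ and its interior are a single point.

*Lemma 4:* Let $d\ge0$ and $r=\max\{2,2d+1\}$. Let $\Phi:Q\to\operatorname{int}(Q)$ be continuous, and let $\delta>0$. Then there exist:

- inputs $\boldsymbol\Omega$ and $u$ as in Section 3.1, and a unit vector $\mathbf y^0$ with $\boldsymbol\Omega^2\mathbf y^0=-\mathbf y^0$;
- a compact parallelepiped $\mathcal Y\subset\mathbb R^r$, and an affine map $h$ with $h(\mathcal Y)=Q$ that has an affine right inverse sending $Q$ into $\mathcal Y$ and $\operatorname{int}(Q)$ into $\operatorname{int}(\mathcal Y)$;
- a continuous function $T_*:\mathcal Y\to(\pi,3\pi)$ and a tolerance $\delta_0>0$,

with the following property. Let $\mathbf y:[0,3\pi]\to\mathbb R^r$ start in $\mathcal Y$ and stay within $\delta_0$ of the solution of (6) with the same initial point. Then:

(a) $|\mathbf y(\tau)-e^{\tau\boldsymbol\Omega}\mathbf y^0|<1/4$ for all $\tau\in[0,3\pi]$.

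(b) $\mathbf y\big(T_*(\mathbf y(0))\big)\in\operatorname{int}(\mathcal Y)$.

(c) If $\tau\in[\pi,3\pi]$ and $\mathbf y(\tau)\in\mathcal Y$, then $|h(\mathbf y(\tau))-\Phi(h(\mathbf y(0)))|<\delta$.

*Proof:* See Appendix A.4. ■

### 3.3 Non-Convergence and Simulation Results

*Definition 3:* Let $\Phi:Q\to\operatorname{int}(Q)$ be continuous. A game *$\delta$-simulates* $\Phi$ if there exist:

- compact sets $\mathcal K\subset\mathcal C\subset\operatorname{int}(\Delta)$, where $\mathcal C$ contains no Nash equilibrium;
- an affine readout $h$ with $h(\mathcal K)=Q$, and a continuous right inverse $\varsigma:Q\to\mathcal K$ of $h$ that sends $\operatorname{int}(Q)$ into $\operatorname{int}(\mathcal K)$;
- constants $c_0,T_0>0$ and a continuous function $T:\mathcal K\to(T_0,3T_0)$,

such that the following hold for every $\epsilon\in[0,1]$, every $\epsilon$-trajectory, and every time $t$ with $\mathbf x(t)\in\mathcal K$.

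(S1) The trajectory stays in $\mathcal C$ during $[t,t+3T_0]$, and $|\mathbf x(t+T_0)-\mathbf x(t)|\ge c_0$.

(S2) The trajectory is in $\mathcal K$ at time $t+T(\mathbf x(t))$. If $\epsilon>0$, so is the next iterate of (3).

(S3) At every time $t'\in[t+T_0,t+3T_0]$ with $\mathbf x(t')\in\mathcal K$,
$$\big|h(\mathbf x(t'))-\Phi\big(h(\mathbf x(t))\big)\big|<\delta .$$

A trajectory that starts in $\mathcal K$ therefore returns to it forever, at the times $t_0=0$ and $t_{j+1}=t_j+T(\mathbf x(t_j))$. At each return, $\Phi$ has been applied to the readout with error less than $\delta$.

*Theorem 1:* Let Standing Assumptions 1 and 2 hold, let $d\ge0$, and set $r=\max\{2,2d+1\}$. Suppose that $\kappa(\mathcal G)\ge r$. Then, for every continuous $\Phi:Q\to\operatorname{int}(Q)$ and every $\delta>0$, there is a game with all of the following properties:

- It is strongly stable, and its equilibrium belongs to $\operatorname{int}(\Delta)$.
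- Its payoffs are smooth, and all but one are affine.
- The set $\operatorname{int}(\Delta)$ is invariant under (2), and under (3) for every $\epsilon\in(0,1]$.
- It $\delta$-simulates $\Phi$.

If $\mathcal G$ has a tight relay configuration of size $r$, then the game can also be taken local.

*Proof:* See Appendix A.5. ■

*Corollary 1:* Suppose that $\mathcal G$ is not complete multipartite. Then there are a local, strongly stable game with an interior equilibrium and a nonempty open set of initial states with the following property. For every $\epsilon\in[0,1]$, the $\epsilon$-trajectories from this set stay in a compact subset of $\operatorname{int}(\Delta)$ that excludes the equilibrium, and they have no limit.

*Corollary 2:* Suppose that $\kappa(\mathcal G)\ge3$, as holds whenever $\operatorname{diam}(\mathcal G)\ge4$. Each of the following occurs in some strongly stable game with an interior equilibrium, for every $\epsilon\in[0,1]$.

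(i) *Chaotic itineraries.* There are disjoint closed intervals $I_0,I_1$ such that, for every sequence $(s_j)\in\{0,1\}^{\mathbb N}$, some $\epsilon$-trajectory satisfies $h(\mathbf x(t_j))\in I_{s_j}$ for all $j$.

(ii) *Finite-state machines.* Given any map $g$ of $\{1,\dots,N\}$ to itself, there are disjoint intervals $I_1,\dots,I_N$ such that $h(\mathbf x(t_j))\in I_i$ implies $h(\mathbf x(t_{j+1}))\in I_{g(i)}$. Each $I_i$ is the initial readout of a nonempty open set of states.

The games can be taken local if $\mathcal G$ has a tight configuration of size three.

*Proof of Corollaries 1 and 2:* See Appendix A.6. ■

*Remark 1:* The equilibria above are interior and the graph is connected, so the well-connectedness assumption of [11] holds (see Remark 4 there). The trajectories also stay away from the boundary. Hence the failure is different from stalling at a local Nash equilibrium. Reducing the step size does not remove it, since one game serves for all $\epsilon\in[0,1]$.

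*Remark 2:* The game depends on the graph, the protocol, $\Phi$ and $\delta$, and it is badly conditioned. Theorem 1 bounds the error committed at each return. It does not assert an exact conjugacy with $\Phi$. Nevertheless, the conclusions of both corollaries hold for infinite time.

## 4 Illustrative Examples

### 4.1 Paths and Sparse Networks

A path with $n\ge4$ nodes has $\kappa=n-2$. Take an endpoint as $b$, its neighbor as $v$, and the remaining nodes as $\mathcal A$. With four strategies, the distributed Smith and replicator dynamics can therefore oscillate forever in a local, strongly stable game. With five strategies they can produce chaotic itineraries, although our game is then not local.

On a connected graph with degrees at most $\bar d$, Lemma 1 shows that Theorem 1 applies whenever $\max\{2,2d+1\}\le(n-\bar d-1)/\bar d^{\,2}$. This holds for arbitrary positive symmetric weights. No choice of edge weights on such a network restores a convergence theorem for all strongly stable games.

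### 4.2 A Complete Graph with One Pendant Node

Let $n\ge5$. Suppose that $n-1$ strategies are mutually adjacent, and that the remaining strategy $b$ is adjacent only to $v$. Every nonempty set of non-neighbors of $b$ gives a tight configuration. Theorem 1 then provides *local* games that simulate every continuous $\Phi:Q\to\operatorname{int}(Q)$ of dimension $d\le(n-3)/2$.

On the complete graph with unit weights, the continuous-time Smith and replicator dynamics converge in these same games from every interior state [7]. Restricting the access to a single strategy thus separates global convergence from the behavior in Theorem 1.

### 4.3 The Role of the Hypotheses

Some restriction on the graph is necessary, as the complete graph shows. Stars are a second exception for the replicator dynamics. Let $0$ be the center, and let $\mathbf x^*$ be the interior equilibrium of a strongly stable game. Each leaf obeys $\dot x_i=w_{0i}x_0x_i(f_i-f_0)$, so
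$$\frac{d}{dt}\sum_{i\ne0}\frac{x_i-x_i^*\ln x_i}{w_{0i}}=x_0\,(\mathbf x-\mathbf x^*)^\top\mathbf f(\mathbf x)\le-\mu\,x_0\,|\mathbf x-\mathbf x^*|^2 .$$
Hence every solution that stays in a compact subset of $\operatorname{int}(\Delta)$ converges to $\mathbf x^*$.

It is also essential that the outflow from a strategy vanishes with its mass. Consider instead the constant-conductance dynamics $\dot{\mathbf x}=\mathbf L\mathbf f$ of [11, Remark 9], where $\mathbf L$ is the Laplacian of $\mathcal G$. The games (5) are strongly stable on the whole affine hull of $\Delta$. With $\mathbf L^{\dagger}$ the pseudoinverse,
$$\frac{d}{dt}(\mathbf x-\mathbf x^*)^\top\mathbf L^{\dagger}(\mathbf x-\mathbf x^*)\le-2\mu\,|\mathbf x-\mathbf x^*|^2 .$$
These dynamics converge on every connected graph, but they do not keep $\Delta$ invariant in general. The feature that enforces the sign constraints in (2) is the same one that creates the valve.

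## 5 Concluding Remarks and Future Work

For the direct and imitative protocols considered here, the convergence theory of stable games does not extend to any connected graph outside the complete multipartite class. On graphs with large $\kappa(\mathcal G)$, strong stability is compatible with approximately arbitrary return dynamics of high dimension. Consequently, no Lyapunov or passivity argument can establish global convergence on these graphs from strong stability alone. A positive theory must use further information, such as the conditioning of the game, or it must change the dynamics.

Three questions remain open. The first is which complete multipartite graphs admit persistent interior oscillations for a given protocol. The second is whether Theorem 1 holds with local payoffs on sparse graphs when $d\ge1$. The third is whether it holds with all payoffs affine.

## A Appendices

### A.1 Proof of Lemma 1

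Fix $b$, and let $\mathcal A'$ be a connected component of the graph obtained by deleting $\mathcal N_b$. Since $\mathcal G$ is connected, some neighbor $v$ of $b$ is adjacent to a node of $\mathcal A'$. Growing a connected set from that node gives configurations of all sizes $1,\dots,|\mathcal A'|$. Conversely, the set $\mathcal A$ of any configuration lies in such a component.

It follows that $\kappa(\mathcal G)\le1$ if and only if no node has two adjacent non-neighbors. This says that being equal or non-adjacent is an equivalence relation, which characterizes complete multipartite graphs.

For the second bound, take a shortest path of length $\operatorname{diam}(\mathcal G)$ and delete its first two nodes. For the third, deleting $\mathcal N_b$ leaves at least $n-\bar d-1$ nodes. They form at most $\bar d^{\,2}$ components, because each component is joined by an edge to a neighbor of $b$. ■

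### A.2 Proof of Lemma 2

The variables $(\mathbf y,Z,\mathbf x_{\mathcal O})$ are affine coordinates on the affine hull of $\Delta$. Let $D$ denote the difference between the values of a quantity at two states. Since $\mathbf B^\top\mathbf 1=\mathbf 0$, equations (4) and (5) give
$$D\mathbf f_{\mathcal A}^\top D\mathbf x_{\mathcal A}=\nu^3\,D\mathbf y^\top(\boldsymbol\Omega-\gamma\mathbf I)D\mathbf y=-\gamma\nu^3|D\mathbf y|^2 .$$
As $f_b=0$, it follows that
$$D\mathbf f^\top D\mathbf x=-\gamma\nu^3|D\mathbf y|^2+K\nu^4\,DZ\,(D\zeta-DZ)-\frac{2M}{\sigma}|D\mathbf x_{\mathcal O}|^2 .$$

The vector $\tilde{\mathbf y}-\mathbf y$ is a linear function of $\sum_{l\in\mathcal O}x_l$. Thus $\frac12(D\zeta)^2\le\Lambda^2(|D\mathbf y|^2+C_\nu|D\mathbf x_{\mathcal O}|^2)$, where $C_\nu$ does not depend on $\sigma$. Using $DZ(D\zeta-DZ)\le\frac12(D\zeta)^2-\frac12(DZ)^2$, we obtain
$$D\mathbf f^\top D\mathbf x\le-\nu^3(\gamma-K\Lambda^2\nu)|D\mathbf y|^2-\frac{K\nu^4}{2}(DZ)^2-\Big(\frac{2M}{\sigma}-K\nu^4\Lambda^2C_\nu\Big)|D\mathbf x_{\mathcal O}|^2 .$$
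For small $\sigma$ the right-hand side is negative definite, so the game is strongly stable.

Now set $\mathbf y=\mathbf 0$ and $x_l=\sigma$ for all $l\in\mathcal O$. This determines $\tilde{\mathbf y}$, and we set $Z=\zeta(\tilde{\mathbf y})$. At the resulting state all payoffs vanish, and all masses are positive for small $\nu$ and $\sigma$. Hence this state is the equilibrium.

Finally, $\mathbf f_{\mathcal A}$ depends only on $\mathbf x_{\mathcal A}$, the payoff $f_v$ depends only on the masses in $\mathcal V^\circ\setminus\{i_0\}$, and $f_l$ depends only on $x_l$. For a tight configuration these dependencies are local. ■

### A.3 Proof of Lemma 3

Let $\mathcal J=\{b\}\cup(\mathcal A\cap\mathcal N_v)$ be the set of core neighbors of $v$. For $j\in\mathcal J$, define
$$p_j=f_v-f_j,\qquad\mu_j^+=\frac{w_{jv}\,\theta(x_j,x_v)}{\nu^4},\qquad\mu_j^-=\frac{w_{jv}\,\theta(x_v,x_j)}{\nu^4}.$$
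The net flow from $j$ into $v$ is $\nu^4q_j$, where
$$q_j=\mu_j^+[p_j]_+-\mu_j^-[-p_j]_+ .$$
Put $q=\sum_{j\in\mathcal J}q_j$ and $q_{\mathcal A}=q-q_b$. Flows inside $\mathcal A$ conserve its total mass, and $b$ has no neighbor in $\mathcal A$. Therefore,
$$y_1'=-q_{\mathcal A},\qquad\nu Z'=q. \tag{7}$$

Let $\underline Z=\frac14\min(R_+,R_-)$ and $\overline Z=2\max(R_+,R_-)$. The range of $\zeta$ lies in a compact subinterval of $(\underline Z,\overline Z)$ that does not depend on $\gamma$. Define
$$\mathcal R=\big\{|\mathbf y|\le2,\ \ \underline Z\le Z\le\overline Z,\ \ |q|\le\sqrt\nu\big\}.$$
Below, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\gamma\le1$, on $K\ge1$, or on small $\nu$.

*Step 1: Bounds on $\mathcal R$.* Suppose that $|\mathbf y|\le2$ and $Z\in[\underline Z,\overline Z]$. Every $j\in\mathcal A\cup\{b\}$ has $x_j=\xi+O(\nu)$ and $|f_j|\le C$. In particular, $\mathcal R$ lies in the interior of the core simplex. Standing Assumption 2 gives
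$$\frac1{\mu_j^\pm}=\frac{a_\pm+O(\nu)}{w_{jv}Z}. \tag{8}$$
This includes the case $\beta=0$, in which $a_+=0$ and $1/\mu_j^+=O(\nu^4)$. Thus $\mu_j^\pm\ge c$ and $\mu_j^-\le C$.

If $f_v>\max_{j\in\mathcal J}f_j$, then $q\ge c\,(f_v-\max_{j\in\mathcal J}f_j)$. The symmetric bound holds if $f_v<\min_{j\in\mathcal J}f_j$. Hence $|f_v|\le C$ on $\mathcal R$, which means that
$$|Z-\zeta(\mathbf y)|\le C/K. \tag{9}$$
For large $K$, the bounds on $Z$ are therefore never attained in $\mathcal R$. The negative $q_j$ are bounded because $\mu_j^-\le C$. Since $|q|\le1$, all the $q_j$ are bounded.

Inside $\mathcal A$, the conductances are $w_{ij}(\theta(\xi,\xi)+O(\nu))$ and the payoff differences are $O(\nu^2)$. The exchange with $v$ is $O(\nu^4)$. Consequently,
$$\dot{\mathbf x}_{\mathcal A}=\mathbf L_{\mathcal A}\mathbf f_{\mathcal A}+O(\nu^3)=\nu^2\mathbf B\hat{\mathbf F}+O(\nu^3).$$
By (4), this gives
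$$\hat{\mathbf y}'=\hat{\mathbf F}+O(\nu). \tag{10}$$
Together with (7), we obtain $|\mathbf y'|\le C$ for the core dynamics on $\mathcal R$.

*Step 2: Invariance.* Consider any differentiable curve $(\mathbf y,Z)$ at a point of $\mathcal R$. The logarithmic derivatives of $\mu_j^\pm$ are $O(|Z'|+|\mathbf y'|)$, and $q_j$ is bounded. Hence each one-sided derivative of $q_j$ satisfies
$$q_j'=\mu_j\,p_j'+O(|Z'|+|\mathbf y'|),\qquad\text{with }\mu_j\in\{\mu_j^+,\mu_j^-\}.$$
Moreover, (5) gives $|p_j'+KZ'|\le K(\Lambda+C)|\mathbf y'|$.

Let $C_1=\max\{1,2(\Lambda+C)\}$. If $Z'\ne0$ and $|Z'|\ge C_1|\mathbf y'|$, then $p_j'\operatorname{sgn}(Z')\le-K|Z'|/2$ for all $j\in\mathcal J$. For large $K$ it follows that
$$q'\operatorname{sgn}(Z')\le(C-cK/2)\,|Z'|<0. \tag{11}$$

Apply this to a solution of the core dynamics at a point where $|q|=\sqrt\nu$. By (7), $Z'$ has the sign of $q$ and $|Z'|=\nu^{-1/2}$, while $|\mathbf y'|\le C$. For small $\nu$, (11) shows that both one-sided derivatives of $|q|$ are negative. Thus the solution lies in $\operatorname{int}(\mathcal R)$ at positive times, for as long as $|\mathbf y|<2$.

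Next, fix $\mathbf y$ and vary $Z$. For large $K$, the payoff $f_v$ exceeds every $f_j$ at $Z=\underline Z$, so $q>0$ there. Similarly, $q<0$ at $Z=\overline Z$. By (11), $q$ decreases strictly through each of its zeros. Hence the zero $Z_0(\mathbf y)$ is unique, and it is continuous by compactness. This proves the second claim.

*Step 3: The flow through the relay.* Let $H(z)=a_+[z]_+-a_-[-z]_+$. Solving the definition of $q_j$ for $p_j$ and using (8), we get on $\mathcal R$
$$w_{jv}Z\,p_j=H(q_j)+O(\nu). \tag{12}$$
Here $p_b=f_v$, and $p_j=f_v-F_1+O(\nu^2)$ for $j\in\mathcal J\cap\mathcal A$.

We claim that $\sum_{j\in\mathcal J\cap\mathcal A}H(q_j)=H(q_{\mathcal A})+O(\nu^2)$. If these $q_j$ have a common sign, the identity is exact. Otherwise the corresponding $p_j$ have mixed signs, so all of them are $O(\nu^2)$. The negative $q_j$ are then $O(\nu^2)$, and the claim follows because $H$ is Lipschitz.

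Summing (12) over $\mathcal J\cap\mathcal A$, and then taking $j=b$, gives
$$Z(f_v-F_1)=\frac{H(q_{\mathcal A})}{w_{\mathcal A}}+O(\nu),\qquad Zf_v=\frac{H(q_b)}{w_{bv}}+O(\nu).$$
By (7), $q_{\mathcal A}=-y_1'$ and $q_b=y_1'+O(\sqrt\nu)$. Subtracting the two equations yields
$$ZF_1=R_+[y_1']_+-R_-[-y_1']_++O(\sqrt\nu).$$
Hence $y_1'=Z\,G(F_1)+O(\sqrt\nu)$, where $G(z)=[z]_+/R_+-[-z]_+/R_-$.

The definition of $R$ gives $R(z)G(z)=z+O(\gamma)$, and $F_1=(\boldsymbol\Omega\mathbf y)_1+O(\gamma)$. Combining these facts with (9) and (10), we conclude that
$$\mathbf y'=\mathbf W(\mathbf y)+O\big(\gamma+K^{-1}+\sqrt\nu\big).$$
Choosing $\gamma$, then $K$, and then $\nu$ completes the proof. ■

### A.4 Proof of Lemma 4

*Step 1: The clock.* Choose a skew-symmetric $\boldsymbol\Omega$ with the simple eigenvalues $\pm\mathrm i,\pm2\mathrm i,\dots,\pm\lfloor r/2\rfloor\mathrm i$, together with $0$ if $r$ is odd. After an orthogonal conjugation, $\mathbf e_1$ has a nonzero component in every eigenspace. Then $e^{2\pi\boldsymbol\Omega}=\mathbf I$, and $\mathbf e_1$ is a cyclic vector for $\boldsymbol\Omega$. By analyticity, the vectors $e^{-\vartheta\boldsymbol\Omega}\mathbf e_1$ span $\mathbb R^r$ as $\vartheta$ ranges over any open interval.

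Let $\mathbf y^0$ be a unit vector in the invariant plane of $\pm\mathrm i$. Let $\mathbf P$ be the orthogonal projection onto $(\boldsymbol\Omega\mathbf y^0)^\perp$. The function $\vartheta\mapsto(\boldsymbol\Omega e^{\vartheta\boldsymbol\Omega}\mathbf y^0)_1$ is a nonzero sinusoid. We can therefore choose $0<\vartheta_1<\dots<\vartheta_{r-1}<2\pi$ at which it does not vanish, and such that the vectors $\mathbf Pe^{-\vartheta_i\boldsymbol\Omega}\mathbf e_1$ form a basis of $(\boldsymbol\Omega\mathbf y^0)^\perp$. Let $\mathbf E$ be the matrix with these columns, and let $\mathbf E^{-1}$ denote its inverse on that subspace.

For small $\ell>0$, the formula
$$\mathbf y=e^{\vartheta\boldsymbol\Omega}(\mathbf y^0+\ell\,\mathbf E\boldsymbol\eta),\qquad\vartheta\in\mathbb R/2\pi\mathbb Z,\quad\boldsymbol\eta\in(-3,3)^{r-1}, \tag{13}$$
defines smooth coordinates on a tube around the orbit of $\mathbf y^0$. Indeed, $\vartheta$ is the polar angle of the component of $\mathbf y$ in the plane of $\pm\mathrm i$, and it then determines $\boldsymbol\eta$.

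*Step 2: The pulses.* Write $\boldsymbol\eta^{\rm out}=(\eta_{d+1},\dots,\eta_{2d})$. Choose a smooth map $\tilde\Phi$ on $\mathbb R^d$ that takes values in a compact subset of $\operatorname{int}(Q)$ and is within $\delta/2$ of $\Phi$ on $Q$. For $i=1,\dots,d$, define the targets
$$g_i(\boldsymbol\eta)=\tilde\Phi_i(\boldsymbol\eta^{\rm out}),\qquad g_{d+i}(\boldsymbol\eta)=\eta_i .$$
If $d=0$, there is a single coordinate and we put $g_1=0$. In all cases, $g_i$ does not depend on $\eta_i$.

Let $\chi_\omega\ge0$ be a smooth function with integral one, supported in $[-\omega,\omega]$. Let $\chi_0$ be a smooth cutoff that equals one on $[-2,2]^{r-1}$ and is supported in $(-3,3)^{r-1}$. For $\lambda>0$, set
$$U(\vartheta,\boldsymbol\eta)=\lambda\,\chi_0(\boldsymbol\eta)\sum_{i=1}^{r-1}\chi_\omega(\vartheta-\vartheta_i)\big(g_i(\boldsymbol\eta)-\eta_i\big).$$
Define $u=1+\ell U/(\boldsymbol\Omega\mathbf y)_1$ on the support of $U$, and $u=1$ elsewhere. For small $\omega$ and $\ell$, the denominator is bounded away from zero near that support. Thus $u$ is smooth, and it takes values in $[1/2,3/2]$ once $\ell$ is small.

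Equation (6) becomes $\mathbf y'=\boldsymbol\Omega\mathbf y+\ell U\mathbf e_1$. In the coordinates (13) it reads
$$(\vartheta'-1)\,(\boldsymbol\Omega\mathbf y^0+\ell\,\boldsymbol\Omega\mathbf E\boldsymbol\eta)+\ell\,\mathbf E\boldsymbol\eta'=\ell\,U\,e^{-\vartheta\boldsymbol\Omega}\mathbf e_1 .$$
Take the component along $\boldsymbol\Omega\mathbf y^0$, and then apply $\mathbf P$. For fixed $\lambda$ and $\omega$, this gives
$$\vartheta'=1+O(\ell),\qquad\boldsymbol\eta'=U\,\mathbf E^{-1}\mathbf Pe^{-\vartheta\boldsymbol\Omega}\mathbf e_1+O(\ell). \tag{14}$$

*Step 3: One revolution.* First omit the $O(\ell)$ terms in (14). Then $\boldsymbol\eta$ is constant between pulses. During the $i$-th pulse, $\mathbf E^{-1}\mathbf Pe^{-\vartheta\boldsymbol\Omega}\mathbf e_1=\mathbf e_i+O(\omega)$.

Use $\int\chi_\omega$ as the independent variable during that pulse and let $\omega\to0$. By Gronwall's inequality, its effect converges uniformly to the operation
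$$\eta_i\ \mapsto\ g_i+e^{-\lambda}(\eta_i-g_i),$$
with the other coordinates unchanged. The limiting motion preserves $[-1,1]^{r-1}$, so the cutoff $\chi_0$ plays no role.

As $\lambda\to\infty$, the composition of these operations converges uniformly on $[-1,1]^{r-1}$ to
$$\boldsymbol\eta\mapsto\big(\tilde\Phi(\boldsymbol\eta^{\rm out}),\tilde\Phi(\boldsymbol\eta^{\rm out})\big),$$
or to $0$ if $d=0$.

Choose $\lambda$ large, then $\omega$ small, and then $\ell$ small. By (14) and Gronwall's inequality, one revolution maps $[-1,1]^{r-1}$ into a compact subset of its interior. It changes $\boldsymbol\eta^{\rm out}$ into a value within $3\delta/4$ of $\Phi(\boldsymbol\eta^{\rm out})$. These margins do not shrink as $\ell\to0$.

*Step 4: The return set.* Define
$$\mathcal Y=\big\{\mathbf y^0+\ell(\mathbf E\boldsymbol\eta+s\,\boldsymbol\Omega\mathbf y^0):\ \boldsymbol\eta\in[-1,1]^{r-1},\ |s|\le1\big\}.$$
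Let $h$ return $\boldsymbol\eta^{\rm out}$ in this affine parametrization. Setting all the other parameters to zero gives the required right inverse.

A point of $\mathcal Y$ with parameters $(\boldsymbol\eta,s)$ has tube coordinates $\vartheta=O(\ell)$ and $\boldsymbol\eta+O(\ell)$. Let $T_*$ be the time at which the lifted phase reaches $2\pi$. This function is continuous because $\vartheta'>0$, and $T_*=2\pi+O(\ell)$.

For small $\ell$, the solutions of (6) from $\mathcal Y$ now satisfy (a) by (13) and (14), and (b) by Step 3. Suppose that such a solution lies in $\mathcal Y$ at a time in $[\pi,3\pi]$. Its lifted phase is then $2\pi+O(\ell)$, where no pulse is active, so Step 3 also gives (c).

Properties (a) and (b) are open conditions and $\mathcal Y$ is compact, so they persist within some tolerance. The same holds for (c). Otherwise, a sequence of violations with tolerances tending to zero would have a subsequence converging to a violation by an exact solution, since $\mathcal Y$ and $[\pi,3\pi]$ are compact. This provides $\delta_0$. ■

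### A.5 Proof of Theorem 1

By Lemma 1 there is a relay configuration of size $r$. We choose a tight one if possible. Take the objects given by Lemma 4, and assume without loss of generality that $\delta_0\le1/4$.

*Step 1: The core.* The field $\mathbf W$ is globally Lipschitz. By Gronwall's inequality, there is $\delta_1>0$ such that any curve with $|\mathbf y'-\mathbf W(\mathbf y)|\le\delta_1$ stays within $\delta_0/3$ of the corresponding solution of (6) during $[0,3\pi]$. Choose $\gamma$, $K$ and $\nu$ from Lemma 3, with $\nu$ so small that $K\Lambda^2\nu<\gamma$. Let
$$\mathcal K^\circ=\{\mathbf x\in\mathcal R:\mathbf y\in\mathcal Y\}.$$

The solutions of (6) from $\mathcal Y$ satisfy $|\mathbf y|<5/4$ on $[0,3\pi]$. Hence Lemma 3 applies to the core solutions from $\mathcal K^\circ$ throughout that interval of slow time. They follow (6) within $\delta_0/3$, and they lie in $\operatorname{int}(\mathcal K^\circ)$ at time $t=T_*/\nu$. These return points form a compact set.

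*Step 2: The whole graph.* Let $\mathbf X^0$ be the field (2) on $\mathcal G$, with payoffs (5) and with $\psi$ replaced by $\psi(\cdot,\cdot,0,0)$. It is Lipschitz on $\Delta$. It preserves $\operatorname{int}(\Delta)$, because $X_i^0\ge-Cx_i$ for some constant $C$. If $\mathcal O$ is empty, the rest of this step is trivial.

Let $\mathcal B$ be the set of states with $\sigma/2\le x_l\le3\sigma/2$ for all $l\in\mathcal O$. Equivalently, $|f_l|\le M$ for all $l\in\mathcal O$. On $\mathcal B$, a node with $x_l=\sigma/2$ has the largest payoff, so $\dot x_l\ge0$. A node with $x_l=3\sigma/2$ has the smallest payoff, so $\dot x_l\le0$. Thus $\mathbf X^0$ lies in the tangent cone of the closed convex set $\mathcal B$ at each of its points, and $\mathcal B$ is invariant by Nagumo's theorem [3].

For solutions in $\operatorname{int}(\Delta)\cap\mathcal B$, the bounds on $x_l$ are strict at positive times. Indeed, suppose that $x_l=\sigma/2$ at some positive time. Then $\dot x_l=0$ by invariance. All conductances are positive, so every neighbor of $l$ also has payoff $M$. Each such neighbor belongs to $\mathcal O$ and has mass $\sigma/2$. Repeating the argument along a path to the core gives a core node with payoff $M$, which contradicts the choice of $M$. The upper bound is handled in the same way.

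In $\mathcal B$, the flow out of each node of $\mathcal O$ is $O(\sigma)$. The constants in the rest of this step may depend on $\gamma$, $K$ and $\nu$, but not on $\sigma$. By conservation of mass, the total flow from the core into $\mathcal O$ during $[0,3\pi/\nu]$ is also $O(\sigma)$. Hence the core masses satisfy the integral form of the core equations with an error $O(\sigma)$. The right-hand side of those equations is Lipschitz on $[0,1]^{\mathcal V^\circ}$.

Let $\operatorname{pr}(\mathbf x)$ be the core state obtained by moving all the mass of $\mathcal O$ to $b$. This operation does not change $\mathbf y$. By Gronwall's inequality, during $[0,3\pi/\nu]$ the curve $\operatorname{pr}(\mathbf x(t))$ stays within $O(\sigma)$ of the core solution that starts at $\operatorname{pr}(\mathbf x(0))$. Define
$$\mathcal K=\{\mathbf x\in\mathcal B:\operatorname{pr}(\mathbf x)\in\mathcal K^\circ\}.$$

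Choose $\sigma$ so small that Lemma 2 applies and the following hold:

- $\mathcal K\subset\operatorname{int}(\Delta)$.
- Along the solutions of $\mathbf X^0$ from $\mathcal K$, the variable $\mathbf y$ follows (6) within $2\delta_0/3$.
- These solutions lie in $\operatorname{int}(\mathcal K)$ at time $T_*/\nu$.

The last property uses Step 1 and the strict bounds on $x_l$. Again, the return points form a compact set.

During $[0,3\pi/\nu]$, these solutions sweep out a compact subset of $\operatorname{int}(\Delta)$, on which $|\mathbf y|>3/4$ by Lemma 4(a). Let $\mathcal C\subset\operatorname{int}(\Delta)$ be a compact neighborhood of this set on which $\mathbf y\ne\mathbf 0$. By Lemma 2, $\mathcal C$ does not contain the equilibrium.

Regard $h$ as an affine function of $\mathbf x$ through $\mathbf y$. To define $\varsigma$, compose the right inverse from Lemma 4 with the choices $Z=Z_0(\mathbf y)$ and $x_l=\sigma$ for $l\in\mathcal O$.

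*Step 3: The full protocol and the discretization.* The final game is $\alpha\mathbf f$, with $\alpha>0$ small. Scaling preserves strong stability, locality and the equilibrium.

For small $\alpha$ we have $\sum_jw_{ij}\rho_{ij}<1$ on $\Delta$. Therefore (3) preserves $\operatorname{int}(\Delta)$ for every $\epsilon\le1$, as in [11, Theorem 1], and so does (2).

Since $\psi$ is continuously differentiable, the field of the scaled game is $\alpha(\mathbf X^0+O(\alpha))$, uniformly on $\Delta$. One step of (3) moves the state by $O(\alpha)$. Hence, in the time variable $\alpha t$, every $\epsilon$-trajectory with $\epsilon\in[0,1]$ satisfies
$$\frac{d\mathbf x}{d(\alpha t)}=\mathbf X^0(\mathbf x)+O(\alpha)$$
almost everywhere. The error is uniform in $\epsilon$.

Put $T_0=\pi/(\alpha\nu)$ and $T=T_*(\mathbf y)/(\alpha\nu)$. Start at any time at which the trajectory is in $\mathcal K$. By Gronwall's inequality, for a further time $3T_0$ it stays within $O(\alpha)$ of the corresponding solution from Step 2.

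For small $\alpha$, the trajectory therefore remains in $\mathcal C$, and it returns to $\mathcal K$ together with the next iterate. This gives (S2). Its variable $\mathbf y$ follows (6) within $\delta_0$, so Lemma 4(c) gives (S3). Finally, $e^{\pi\boldsymbol\Omega}\mathbf y^0=-\mathbf y^0$, so Lemma 4(a) shows that $\mathbf y$ moves by more than $3/2$ in time $T_0$. As $\mathbf y$ is a fixed affine function of $\mathbf x$, this provides $c_0$ and completes (S1). ■

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, Lemma 1 gives a relay configuration of size two, and every such configuration is tight. Apply Theorem 1 with $d=0$, and take $\operatorname{int}(\mathcal K)$ as the set of initial states. By (S1) and (S2), the trajectories stay in $\mathcal C$ and satisfy $|\mathbf x(t_j+T_0)-\mathbf x(t_j)|\ge c_0$ along a sequence $t_j\to\infty$. Hence they have no limit.

For Corollary 2(i), let $I_0=[-1/2,-1/4]$ and $I_1=[1/4,1/2]$. Choose a continuous $\Phi:[-1,1]\to(-1,1)$ that takes the values $-3/4$ and $3/4$ at the two endpoints of each interval. Apply Theorem 1 with $d=1$ and $\delta=1/4$, and fix $\epsilon\in[0,1]$. For $z\in[-1,1]$, let $h_j(z)$ be the readout at time $t_j$ of the trajectory that starts at $\varsigma(z)$. Each $h_j$ is continuous, $h_0(z)=z$, and $|h_{j+1}-\Phi\circ h_j|<1/4$.

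Suppose that $J_j$ is a closed interval with $h_j(J_j)\supseteq[-1/2,1/2]$, as holds for $J_0=[-1,1]$. By continuity, some closed subinterval $J_{j+1}\subseteq J_j$ satisfies $h_j(J_{j+1})=I_{s_j}$. On this subinterval, $h_{j+1}$ takes a value below $-1/2$ and a value above $1/2$. Thus $h_{j+1}(J_{j+1})\supseteq[-1/2,1/2]$, and the construction continues. Any point of $\bigcap_jJ_j$ has the prescribed itinerary.

For Corollary 2(ii), choose disjoint closed intervals $I_1,\dots,I_N\subset(-1,1)$ of a common length $2\delta>0$. Take a continuous $\Phi:[-1,1]\to(-1,1)$ that equals the midpoint of $I_{g(i)}$ on $I_i$, and apply Theorem 1. The implication follows from (S3). The open set $\operatorname{int}(\mathcal K)\cap h^{-1}(\operatorname{int}(I_i))$ is nonempty, because it contains the image under $\varsigma$ of the midpoint of $I_i$. ■
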